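\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\re}{Re}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\rmeg}{\rho_{\rm MEG}}
\newcommand{\rhull}{\rho_{\rm hull}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Does the Rate of Momentum Extragradient Survive Constraints?\\
Lower Bounds and the Price of Feasible Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The momentum extragradient method (MEG) accelerates on unconstrained quadratic games whose Jacobian spectrum lies in two real intervals, in a cross, or in two vertical segments \citep{kim}. We study how much of this acceleration any deterministic first-order method can keep under convex constraints, when the Jacobian is normal and projections are free. The rate of MEG remains attainable if and only if the spectral shape is a single segment. For the two collinear shapes we find the exact optimal rate, and it does not depend on the spectral gap. For the cross, the complexity depends on where the vector field may be evaluated. If the arms have equal length and at most a fraction $\theta$ of the queries may be infeasible, then high accuracy $\varepsilon$ takes
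$\Theta(\min\{\kappa^{2/3},\kappa^{1/2}\theta^{-1/4}\}\log(1/\varepsilon))$
queries, where $\kappa$ is the condition number. Thus square-root acceleration is possible, but only for methods that spend a constant fraction of their queries outside the feasible set. We prove matching bounds for every ratio of the arm lengths.
\end{abstract}

\section{Introduction}

The speed of first-order methods on a quadratic game is governed by the location of the eigenvalues of its Jacobian. Knowing that they lie in a thin subset of the complex plane can give much better rates than strong monotonicity and Lipschitz continuity alone \citep{azizian}. \citet{kim} identified the subsets best suited to the momentum extragradient method (MEG): a pair of real intervals, a cross, and a pair of vertical segments. On the first, MEG beats the classical Chebyshev rate. On the second, it needs $O(\sqrt\kappa\log(1/\varepsilon))$ evaluations even though the imaginary parts can be as large as the real parts.

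These results concern unconstrained games, while players often face budget, flow or normalization constraints. In smooth convex minimization, a constraint with an easy projection does not change the complexity, and acceleration is possible without ever leaving the feasible set \citep{auslender}. One might expect the same for MEG. Its spectral shapes, however, are not convex. Restricting the players to a subspace replaces the Jacobian by a compression, whose eigenvalues can move into the convex hull of the shape.

This observation does not yet give a lower bound for all methods. A method can evaluate the field outside the subspace, where it sees the original Jacobian and its favorable spectrum. In this work we determine what such infeasible queries are worth. Our contributions are the following.
\begin{itemize}
\item \textbf{A lower bound that prices the two kinds of query separately.} We turn matrix-valued functions on the unit circle into hard two-player games with linear equality constraints (Theorem~\ref{thm:symbol}).
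\item \textbf{The shapes on which the rate of MEG survives.} For collinear spectra, infeasible queries do not improve the rate, and the whole benefit of a spectral gap is lost (Theorem~\ref{thm:collinear}). For a cross, every method is strictly slower than unconstrained MEG (Theorem~\ref{thm:strict}). The rate survives only on segments (Corollary~\ref{cor:iff}).
\item \textbf{A tight trade-off for the cross.} Let $2\alpha$ be the angle that the vertical arm subtends at the left tip. If a fraction $\theta$ of the queries may be infeasible, the complexity is
\[
\Theta\Big(\min\big\{\kappa^{\pi/(2\pi-2\alpha)},\ \sqrt\kappa\,\theta^{-\alpha/\pi}\big\}\log\tfrac1\varepsilon\Big)
\qquad\text{for }\varepsilon\le 1/\kappa
\]
(Theorem~\ref{thm:tradeoff} and Corollary~\ref{cor:complexity}). The lower bound uses Jacobians with only four distinct eigenvalues. The matching method works for every closed convex constraint set.
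\end{itemize}

\section{Problem Setup and Related Work}

Consider a game with vector field $v(w)=Aw+b$ on $\mathbb R^d$ and a nonempty closed convex set $\cW$ of joint strategies. The task is to
\begin{equation}\label{eq:vi}
\text{find } w^\star\in\cW\quad\text{such that}\quad \ip{v(w^\star)}{w-w^\star}\ge0\quad\text{for all }w\in\cW .
\end{equation}
When $\cW$ is a product of strategy sets and each loss is convex in its player's variable, this describes a Nash equilibrium.

\paragraph{Spectrum models.}
Without constraints, MEG is the iteration
$w_{t+1}=w_t-hv(w_t-\gamma v(w_t))+m(w_t-w_{t-1})$.
The spectra on which it converges fastest, called \emph{robust regions} by \citet{kim}, are the sets
\begin{equation}\label{eq:shape}
\cS=\{s+z:\ z\in\mathbb C,\ z^2\in[q_-,q_+]\},\qquad s>0,\quad q_-<q_+<s^2 .
\end{equation}
Here $s=1/(2\gamma)$. In this notation, their asymptotic rate per evaluation of $v$ is
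\begin{equation}\label{eq:meg}
\rmeg=\left(\frac{\sqrt{s^2-q_-}-\sqrt{s^2-q_+}}{\sqrt{s^2-q_-}+\sqrt{s^2-q_+}}\right)^{1/2}.
\end{equation}
Put $r=\sqrt{\max(q_+,0)}$, $c=\sqrt{\max(-q_-,0)}$, $\mu=s-r$, $L=s+r$ and $\kappa=L/\mu$. We keep their numbering of the cases.
\begin{itemize}
\item \textbf{Case 1} ($q_-\ge0$): two real intervals with outer endpoints $\mu$ and $L$.
\item \textbf{Case 2} ($q_-<0<q_+$): the cross $[\mu,L]\cup[s-ic,s+ic]$. Here we set
\[
\alpha=\arctan(c/r)\in(0,\pi/2),\qquad \nu=2\alpha/\pi\in(0,1).
\]
\item \textbf{Case 3} ($q_+\le0$): two vertical segments with outer endpoints $s\pm ic$.
\end{itemize}
The set $\cS$ is a single segment exactly when $q_-q_+=0$.

We assume that $A$ is normal with spectrum in $\cS$, as in the examples of \citet[Proposition 1]{kim}. Then $v$ is $\mu$-strongly monotone and \eqref{eq:vi} has a unique solution. Our lower bounds also apply to any larger class of Jacobians.

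\begin{definition}[Minimax error]
A $(T,n)$-method is a deterministic algorithm that is given $\cS$, $\cW$ and $w_0\in\cW$. It evaluates $v$ at no more than $T$ adaptively chosen points, of which at most $n$ lie outside $\cW$, and outputs a point $\hat w$. All other computation is free. We write
\[
\cE(T,n)=\inf_{(T,n)\text{-methods}}\ \sup\ \frac{\|\hat w-w^\star\|}{\|w_0-w^\star\|},
\qquad
\rho^\star(\theta)=\limsup_{T\to\infty}\cE(T,\lfloor\theta T\rfloor)^{1/T},
\]
where $\theta\in[0,1]$ and the supremum is over all dimensions, instances and starting points $w_0\ne w^\star$.
\end{definition}

We call methods with $n=0$ \emph{feasible}. Thus $\rho^\star(0)$ is the best rate of feasible methods, and $\rho^\star(1)$ is the best rate of all methods. We make no linear span assumption.

\begin{remark}
An affine field is determined on the affine hull of $\cW$ by its values on $\cW$. The restriction on infeasible queries therefore matters for sets with empty interior, that is, in the presence of equality constraints. In our hard instances $\cW$ is a subspace. On them, any method that queries affine combinations of projected points is feasible.
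\end{remark}

\noindent\textbf{Notation.}
$\Pi_{\cW}$ is the Euclidean projection onto $\cW$, and $\|x\|_M^2=\ip{x}{Mx}$. We write $\cA$ for the functions that are holomorphic in the open unit disc and continuous on its closure. In Case 2, $C$ denotes a positive constant that depends only on $\alpha$ and may change between occurrences.

\subsection{Related Work}

\citet{azizian} brought the potential-theoretic analysis of polynomial iterations to games, and \citet{goujaud} used spectral gaps to accelerate quadratic minimization. \citet{chen} show that normal linear systems whose spectrum avoids an angle $\vartheta$ have matrix-vector complexity $\Theta(\vartheta^{-2}\kappa^{\pi/\vartheta}\log(1/\varepsilon))$. With $\vartheta=2\pi-2\alpha$, this is the exponent at the feasible end of our trade-off. These results, like those of \citet{kim}, have no constraints and only one kind of query.

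\citet{lessard} conjectured that convergent first-order methods have proximal variants with the same rate. \citet{li} proved a projected version for strongly convex minimization when the rate is certified by a quadratic Lyapunov function. Corollary~\ref{cor:iff} shows that no such principle holds for classes defined by the shapes \eqref{eq:shape}. \citet{jia} study a skew operator plus a normal cone and note that subspace constraints compress the operator; their oracle is the resolvent of the sum. The lower bounds of \citet{ouyang} charge for products with the constraint matrix, whereas our constraint set is completely known. The best earlier guarantee we know for \eqref{eq:vi} on a cross is the general $O(\kappa\log(1/\varepsilon))$ bound for strongly monotone problems \citep{nesterov}.

\paragraph{Techniques we borrow.}
The resisting oracle follows \citet{nemirovsky} and \citet{carmon}. Dilating a point of a triangle to a normal matrix with eigenvalues at the vertices is classical \citep{mirman}; we need in addition to control the degree of the dilation. The feasible baseline \eqref{eq:faber} is a projected form of the Faber semi-iteration \citep{eiermann}, analyzed by a positivity argument in the style of \citet{lessard}. Our main method combines preconditioning by the symmetric part \citep{concus}, fractional summation \citep{lubich}, reflected steps \citep{malitsky}, and evaluating costly terms less often \citep{lan}. \citet{lee} accelerate monotone problems given separate oracles for a potential part and a remainder. Here only $v$ is available.

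\section{Lower Bounds via Matrix Symbols}\label{sec:symbols}

In the unconstrained theory, $T$ evaluations produce a polynomial of degree $T$ in $A$. With a subspace constraint, a method can interleave $A$ with a projection that does not commute with it. We keep track of both by using matrix-valued functions. The order of a pole will play the role of the degree.

\begin{definition}[Symbol]
A \emph{symbol} is a continuous map $B$ from the unit circle to $\mathbb C^{\ell\times\ell}$ such that every $B(\zeta)$ is normal with spectrum in $\cS$, and the entry $a=B_{11}$ satisfies $\zeta a\in\cA$. It has \emph{order} $p\ge1$ if all entries of $\zeta^pB$ belong to $\cA$. A \emph{root} of $B$ is a zero $\zeta_0$ of $a$ with $0<|\zeta_0|<1$.
\end{definition}

The first coordinate represents the feasible subspace. A feasible query raises the order of the pole in that coordinate by at most one. An infeasible query can raise it further, by an amount that depends on $p$.

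\begin{theorem}[Lower bound from a symbol]\label{thm:symbol}
If a symbol has a root $\zeta_0$, then $\cE(T,0)\ge|\zeta_0|^T$. If it also has order $p$, then
\[
\cE(T,n)\ge|\zeta_0|^{\,T+2(p-1)n}\qquad\text{for all }0\le n\le T .
\]
Both bounds hold already for symmetric two-player quadratic games in which each player is restricted to a linear subspace.
\end{theorem}

The next lemma builds a symbol with a prescribed corner entry.

\begin{lemma}[Dilation]\label{lem:dilation}
Let $\zeta a\in\cA$. Suppose that $a=\sum_{j=1}^k\beta_j\lambda_j$ on the circle, where $\lambda_j\in\cS$ are constants and $\beta_j\ge0$ are continuous functions with sum one. Then there is a symbol with $B_{11}=a$ and eigenvalues in $\{\lambda_1,\dots,\lambda_k\}$. If the $\beta_j$ are trigonometric polynomials of degree at most $N\ge1$, the symbol can be chosen of order $2N$.
\end{lemma}

\section{Optimal Convergence Rates under Constraints}\label{sec:rates}

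Let $\psi$ map the unit disc conformally onto the exterior of $\operatorname{conv}\cS$ in the Riemann sphere, with $\psi(\zeta)=-k_0/\zeta+O(1)$ and $k_0>0$. By symmetry, $\psi$ has real coefficients and maps $(0,1)$ increasingly onto $(-\infty,\mu)$. Define $\rhull\in(0,1)$ by $\psi(\rhull)=0$. This is the classical optimal rate of polynomial iterations on the convex hull.

It is also the right baseline under constraints. Expand
\[
F(\zeta)=-\frac{\psi(\zeta)}{\zeta\psi'(\zeta)}=\sum_{j\ge0}F_j\zeta^j,\qquad
G(\zeta)=\frac1{\zeta\psi'(\zeta)}=\sum_{j\ge0}G_j\zeta^j,
\]
so that $F_0=1$ and $G_0=0$. Set $w_t=w_0$ for $t\le0$, and for $t\ge1$ let
\begin{equation}\label{eq:faber}
w_t=\Pi_{\cW}\Big(-\sum_{j\ge1}\rhull^{\,j}\big(F_jw_{t-j}+G_jv(w_{t-j})\big)\Big).
\end{equation}

\begin{theorem}[Feasible methods]\label{thm:feasible}
In all three cases, for every $T\ge1$ and $\sigma\in(\rhull,1)$,
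\[
\rhull^T\le\cE(T,0)\le\frac{2\sigma^T}{\sqrt{(\sigma-\rhull)(1-\sigma)(1-\rhull)}} .
\]
The method \eqref{eq:faber} satisfies the upper bound. In particular, $\rho^\star(0)=\rhull$.
\end{theorem}

We now ask whether infeasible queries can close the gap between $\rhull$ and $\rmeg$.

\paragraph{Cases 1 and 3: collinear spectra.}
Here they cannot close any of it.

\begin{theorem}[Cases 1 and 3]\label{thm:collinear}
In these cases $\cE(T,T)\ge\rhull^T$. Hence, for every $\theta\in[0,1]$,
\[
\rho^\star(\theta)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\quad\text{in Case 1},\qquad
\rho^\star(\theta)=\frac{c}{s+\sqrt{s^2+c^2}}\quad\text{in Case 3}.
\]
\end{theorem}

For example, let $\cS=[\mu,2\mu]\cup[L-\mu,L]$ with $L>3\mu$. Then $\rmeg\le\sqrt2-1$ regardless of $\kappa$, while the constrained problem needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ queries.

\paragraph{Case 2: cross-shaped spectrum.}
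Even with unlimited infeasible queries, part of the gap remains.

\begin{theorem}[Case 2, unrestricted queries]\label{thm:strict}
For every cross there is $\rho_\times\in(\rmeg,1)$ with $\cE(T,T)\ge\rho_\times^T$ for all $T$. As $\kappa\to\infty$ with $\alpha$ fixed,
\[
\frac{1-\rho_\times}{1-\rmeg}\longrightarrow\frac1{\sqrt{1+\sin\alpha}} .
\]
\end{theorem}

\begin{corollary}\label{cor:iff}
For every robust region, $\rho^\star(1)\ge\rmeg$, with equality if and only if $\cS$ is a segment.
\end{corollary}

The loss in Theorem~\ref{thm:strict} is a constant factor in the number of queries. Our main theorem shows that a constant factor is all that is lost, provided that enough queries are infeasible. It also gives the price of using fewer.

\begin{theorem}[Case 2, the trade-off]\label{thm:tradeoff}
Let $\cS$ be a cross with $\kappa\ge2$. For $T\ge1$ and $0\le n\le T$, put
\[
\Gamma=\max\Big\{\kappa^{-1/(2-\nu)},\ (n/T)^{\nu/2}\kappa^{-1/2}\Big\}.
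\]
There are an absolute constant $C_0$ and a constant $C$ depending only on $\alpha$ such that
\[
\exp(-C_0\Gamma T)\ \le\ \cE(T,n)\ \le\ C\kappa^{3/2}\exp(-\Gamma T/C).
\]
The lower bound holds for Jacobians with spectrum in $\{\mu,L,s+ic,s-ic\}$.
\end{theorem}

\begin{corollary}\label{cor:complexity}
Let $\cS$ be a cross with $\kappa\ge2$, and let $\theta\in[0,1]$ and $0<\varepsilon\le1/\kappa$. Up to factors depending only on $\alpha$, the least $T$ with $\cE(T,\lfloor\theta T\rfloor)\le\varepsilon$ is
\[
\min\big\{\kappa^{\pi/(2\pi-2\alpha)},\ \sqrt\kappa\,\theta^{-\alpha/\pi}\big\}\log(1/\varepsilon).
\]
\end{corollary}

Without the constraint, a game with four known eigenvalues is solved exactly in four evaluations. All the difficulty of the hard instances comes from the position of the constraint relative to the eigenspaces.

\section{A Method that Attains the Trade-off}\label{sec:method}

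In this section $\cS$ is a cross with $\kappa\ge2$. Every $\lambda\in\cS$ satisfies $|\arg\lambda|\le\alpha$ and $|\lambda|\le L\sec\alpha$.

Infeasible queries let us apply polynomials in $A$, since $Ay=v(w+y)-v(w)$. On a cross, such polynomials approximate a \emph{symmetric} matrix that is comparable to $A$. Define
\[
\varphi(\lambda)=s+\frac{(\re\lambda-s)^5}{s^4},\qquad
M=\varphi(A)=sI+s^{-4}\Big(\frac{A+A^\top}2-sI\Big)^5 .
\]

\begin{lemma}[Symmetric surrogate]\label{lem:surrogate}
On $\cS$ we have $\frac12\re\lambda\le\varphi(\lambda)\le5\re\lambda$. Moreover $M=\sum_{j\ge0}\pi_j(A)$, where the $\pi_j$ are real polynomials that depend only on $\cS$ and satisfy
\[
\deg\pi_j\le2^{j+1}+3,\qquad \|\pi_j(A)y\|_{M^{-1}}\le C4^{-j}\|y\|_M\quad\text{for all }y .
\]
\end{lemma}

Since $A$ and $M$ are diagonal in a common unitary basis, it follows that
\begin{equation}\label{eq:geometry}
\tfrac\mu2I\preceq M\preceq5LI,\qquad
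\ip{y}{Ay}\ge\tfrac15\|y\|_M^2,\qquad
\|Ay\|_{M^{-1}}\le2\sec\alpha\,\|y\|_M .
\end{equation}
A projected gradient step in the metric $M$ therefore contracts at a rate independent of $\kappa$. From $w\in\cW$, this step moves to $w+x^\star$, where
\begin{equation}\label{eq:sub}
x^\star=\argmin_{x\in\cW-w}\ \ip gx+\tfrac12\|x\|_M^2,\qquad g=\eta v(w),\qquad \eta=\tfrac1{20}\cos^2\alpha .
\end{equation}
It remains to solve \eqref{eq:sub} to constant relative accuracy with few infeasible queries.

We let power series in $\zeta$ act on sequences by convolution, so that $(\zeta x)_t=x_{t-1}$. Let $\mathbf 1$ be the indicator sequence of $t\ge1$. Fix an integer $N\ge1$ and put
\[
\omega=\frac1{1+N(1-\zeta)},\qquad
Q=\zeta(2-\zeta)\,\omega^{1-\nu},\qquad
\Sigma=\frac{\zeta}{N(1-\zeta)},\qquad
\tau=\frac{4L\sec\alpha}{1-\nu}N^{\nu-1}.
\]
Here $\omega$ is an exponential moving average over about $N$ steps, and $(\Sigma x)_t=\frac1N\sum_{l<t}x_l$. Set $x_t=y_t=m_t=0$ for $t\le0$. For $t=1,\dots,K$, compute
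\begin{equation}\label{eq:inner}
\begin{aligned}
y_t&=(\Sigma\omega x)_t,\\
m_t&=\sum_{j\ge0}\pi_j(A)\,y_{t_j},\qquad\text{where } t_j=N3^j\big\lfloor t/(N3^j)\big\rfloor,\\
x_t&=\Pi_{\cW-w}\Big(x_{t-1}-\frac1\tau\Big[(QAx)_t+\epsilon_0(\omega m)_t+\epsilon_0(\Sigma\omega^2\mathbf 1)_t\,g\Big]\Big).
\end{aligned}
\end{equation}
The output is $\bar x=\frac1K\sum_{t=1}^Kx_t$. The recursion is explicit because $Q(0)=\Sigma(0)=0$. The sum over $j$ has finitely many nonzero terms because $y_0=0$.

The term $QAx$ provides damping and needs only the feasible evaluations $v(w+x_l)$. The vector $m_t$ approximates $My_t$. Its $j$th summand costs $O(2^j)$ possibly infeasible queries, but is refreshed only once every $N3^j$ steps.

\begin{proposition}\label{prop:inner}
There is $\epsilon_0>0$, depending only on $\alpha$, such that for all $K\ge N$ the recursion \eqref{eq:inner} satisfies
\[
\|\bar x-x^\star\|_M^2\le C\Big(\frac{\kappa N^\nu}{K^2}+\frac NK\Big)\|x^\star\|_M^2 .
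\]
It can be run with at most $K$ queries in $\cW$ and at most $11K/N$ further queries.
\end{proposition}

The full method repeats $w\leftarrow w+\bar x$, with $N=\lceil T/n\rceil$ and $K$ of order $\sqrt{\kappa N^\nu}$. It uses $\cW$ only through one projection per step.

\section{Comparison with Other Methods}

Table~\ref{tab:compare} specializes the results to the cross with equal arms, $c=(L-\mu)/2$, which is the one in the experiments of \citet{kim}. The row for feasible methods covers every projected variant of the gradient, extragradient or optimistic method that queries affine combinations of projected points. No choice of momentum, step sizes or restarts gives such a method the complexity $\sqrt\kappa$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Setting & Queries per unit of $\log(1/\varepsilon)$ & Source\\
\midrule
Unconstrained, MEG & $O(\kappa^{1/2})$ & \citet{kim}\\
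Constrained, general monotone method & $O(\kappa)$ & \citet{nesterov}\\
Constrained, feasible queries & $\Theta(\kappa^{2/3})$ & Corollary~\ref{cor:complexity}\\
Constrained, fraction $\theta$ infeasible & $\Theta(\min\{\kappa^{2/3},\kappa^{1/2}\theta^{-1/4}\})$ & Corollary~\ref{cor:complexity}\\
Constrained, unrestricted queries & $\Theta(\kappa^{1/2})$ & Corollary~\ref{cor:complexity}\\
\bottomrule
\end{tabular}
\caption{Complexity on the cross with $\alpha=\pi/4$, for $\varepsilon\le1/\kappa$.}
\label{tab:compare}
\end{table}

\section{Conclusion}

The rate of MEG extends to constrained games only when its robust region is a segment. Constraints remove the benefit of a spectral gap entirely. On a cross they preserve the order $\sqrt\kappa$, but only for methods that make a constant fraction of their queries at infeasible points. Our lower bounds concern deterministic methods in unrestricted dimension, and the hard games for the cross are general-sum. We have not determined the exact value of $\rho^\star(1)$ for the cross: Theorem~\ref{thm:tradeoff} gives its logarithm up to a factor depending on $\alpha$.

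\appendix

\section{Missing Proofs in Section~\ref{sec:symbols}}

\subsection{Proof of Theorem~\ref{thm:symbol}}

\begin{proof}
\textbf{Step 1: a model on the circle.}
We work with $\mathbb C^\ell$-valued functions on the unit circle, with the $L^2$ inner product for normalized arc length. Let $B$ act by pointwise multiplication, and let $P=e_1e_1^*$. Put
\[
x^\star(\zeta)=\frac{\sqrt{1-|\zeta_0|^2}}{\zeta-\zeta_0}\,e_1,\qquad f=-a\,x^\star .
\]
Then $Px^\star=x^\star$ and $P(Bx^\star+f)=0$. Let $Z_k=\zeta^{-k}\cA^\ell$. Since $a(\zeta_0)=0$, we have $f\in Z_1$. The expansion $(\zeta-\zeta_0)^{-1}=\sum_{j\ge1}\zeta_0^{j-1}\zeta^{-j}$ gives
\begin{equation}\label{eq:tail}
\|x^\star\|=1,\qquad \operatorname{dist}(x^\star,Z_k)=|\zeta_0|^k\quad(k\ge0).
\end{equation}

Label each of the steps $1,\dots,T$ as feasible or infeasible, with at most $n$ infeasible labels. Define complex subspaces by $E_0=\{0\}$ and
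\[
E_t=E_{t-1}+\mathbb Cf+PBE_t'+(I-P)BE_t',\qquad
E_t'=\begin{cases}PE_{t-1}&\text{if step $t$ is feasible},\\ E_{t-1}&\text{otherwise}.\end{cases}
\]
Each $E_t$ is invariant under $P$.

Suppose that $B$ has order $p$, and consider the property
\[
PE_t\subset Z_k\quad\text{and}\quad(I-P)E_t\subset Z_{k+p-1}.
\]
It holds at $t=0$ with $k=0$. A feasible step preserves it with $k+1$ in place of $k$, because $aZ_k\subset Z_{k+1}$ and $BZ_k\subset Z_{k+p}$. An infeasible step preserves it with $k+2p-1$ in place of $k$, because $BZ_{k+p-1}\subset Z_{k+2p-1}$. By \eqref{eq:tail},
\begin{equation}\label{eq:dist}
\operatorname{dist}(x^\star,E_T)\ge\operatorname{dist}(x^\star,PE_T)\ge|\zeta_0|^{T+2(p-1)n}.
\end{equation}
If all steps are feasible, then $PE_T\subset Z_T$ follows from $\zeta a\in\cA$ alone. In that case \eqref{eq:dist} holds with exponent $T$ for any symbol.

\textbf{Step 2: reduction to finite dimension.}
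Let $\phi_1,\dots,\phi_J$ be continuous functions whose span contains $x^\star$, $f$ and the spaces $E_T$ for all labelings. Their Gram matrix is the mean of the continuous function $\zeta\mapsto(\phi_i(\zeta)^*\phi_j(\zeta))_{ij}$. This mean lies in the convex hull of the function's compact range. Hence some finitely supported probability measure on the circle gives the same Gram matrix.

Let $X$ be the finite-dimensional space of $\mathbb C^\ell$-valued $L^2$ functions for that measure. Restriction to its support commutes with $B$ and $P$, and is an isometry on the span of the $\phi_i$. We may therefore regard $x^\star$, $f$ and the $E_t$ as lying in $X$, and \eqref{eq:dist} still holds. On $X$, the operator $B$ is normal with spectrum in $\cS$, and $P$ is an orthogonal projection.

\textbf{Step 3: the games.}
Let $D=\dim X+2T+2$ and $V=\mathbb C^D\times\{0\}\subset\mathbb C^{2D}$. Fix $\lambda_0\in\cS$. For a linear isometry $U:X\to\mathbb C^{2D}$ that maps $PX$ into $V$ and $(I-P)X$ into $V^\perp$, set
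\[
H=(\lambda_0-s)I+U(B-\lambda_0I)U^*,\qquad
v(x,y)=(sx+Hy+Uf,\ sy+Hx+Uf).
\]
Take $\cW=V\times V$ and $w_0=0$, and identify $\mathbb C^{2D}$ with $\mathbb R^{4D}$. This is the field of the symmetric game in which the first player's loss is $\frac s2\|x\|^2+\re\ip{x}{Hy+Uf}$.

As a complex operator, the Jacobian is unitarily equivalent to $(sI+H)\oplus(sI-H)$, and $sI+H$ is unitarily equivalent to $B\oplus\lambda_0I$. The set $\cS$ is invariant under $\lambda\mapsto2s-\lambda$ and under conjugation. So the real Jacobian is normal with spectrum in $\cS$. At $(Ux^\star,Ux^\star)\in\cW$, both components of $v$ equal $U(Bx^\star+f)\in V^\perp$. Hence this point is $w^\star$, and $\|w^\star\|=\sqrt2$.

\textbf{Step 4: the resisting oracle.}
Fix a $(T,n)$-method. If it stops early, pad it with queries at $0$. We choose $U$ as the method runs, and label each step according to whether its query lies in $\cW$.

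When query $t$ arrives, $U$ has been defined on $E_{t-1}$. Choose an orthonormal basis of $E_t\ominus E_{t-1}$ consisting of vectors in $PX$ or $(I-P)X$. Map these to orthonormal vectors in $V$ or $V^\perp$, respectively, that are orthogonal to $UE_{t-1}$ and to both components of queries $1,\dots,t$. After the output is announced, extend $U$ to $X\ominus E_T$ in the same way, treating the output as one more query. The value of $D$ leaves room for all these choices.

Let $x$ be a component of query $t$. For the final $U$, the vector $x$ is orthogonal to $U(X\ominus E_{t-1})$. So $U^*x$ belongs to $E_{t-1}$ and is determined by $U|_{E_{t-1}}$. If the query is feasible, then also $U^*x\in PX$. In either case $U^*x\in E_t'$, and thus $(B-\lambda_0I)U^*x\in E_t$. The answer to query $t$ is therefore determined by $U|_{E_t}$, and the whole transcript agrees with the final game. In particular, at most $n$ labels are infeasible.

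Finally, $U^*$ maps both components of the output into $E_T$. Hence
$\|\hat w-w^\star\|\ge\sqrt2\operatorname{dist}(x^\star,E_T)$,
and \eqref{eq:dist} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dilation}}

\begin{proof}
Choose continuous functions $f_j$ with $|f_j|^2=\beta_j$. Then $f=(f_1,\dots,f_k)^\top$ is a unit vector at each point of the circle. The matrix
\[
O=\begin{pmatrix}0&f^*\\ f&I-ff^*\end{pmatrix}
\]
is Hermitian and satisfies $O^2=I$. Therefore
$B=O\operatorname{diag}(\lambda_1,\lambda_1,\lambda_2,\dots,\lambda_k)\,O$
is normal with the required eigenvalues, and $B_{11}=\sum_j|f_j|^2\lambda_j=a$.

By the Fej\'er--Riesz theorem, a nonnegative trigonometric polynomial of degree at most $N$ is the squared modulus of a polynomial of degree at most $N$. With such a choice of the $f_j$, the entries of $O$ are trigonometric polynomials of degree at most $N$. Then $B$ has order $2N$.
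\end{proof}

\section{Missing Proofs in Section~\ref{sec:rates}}

For sequences indexed by $\mathbb Z$, write $\ip xy=\sum_t\ip{x_t}{y_t}$. We will use the following consequence of Parseval's identity. Suppose that $Y(\zeta)=\sum_{j\ge0}Y_j\zeta^j$ has absolutely summable real matrix coefficients, and that $x\in\ell^2$ has transform $\hat x(\zeta)=\sum_tx_t\zeta^t$. Then
\begin{equation}\label{eq:parseval}
\ip{x}{Yx}=\int_{|\zeta|=1}\re\big(\hat x^*\,Y\hat x\big)\,\frac{|d\zeta|}{2\pi}.
\end{equation}
In each application, $Y(\zeta)$ is diagonal in a unitary eigenbasis of $A$. It thus suffices to bound real parts for each eigenvalue $\lambda\in\cS$.

\subsection{Proof of Theorem~\ref{thm:feasible}}

\begin{proof}
Write $\rho=\rhull$.

\textbf{Lower bound.}
The hull is a segment or a rhombus with vertices in $\cS$. The map $\psi$ extends continuously to the circle and sends it to the boundary of the hull. Writing each boundary point as a convex combination of the endpoints of its edge gives continuous weights. Lemma~\ref{lem:dilation} with $a=\psi$ yields a symbol with root $\rho$, and Theorem~\ref{thm:symbol} applies.

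\textbf{Upper bound.}
Fix $\lambda\in\cS$. The hull is star-shaped about $\lambda$, so $f=1/(\lambda-\psi)$ is univalent in the disc, vanishes at $0$, and has a star-shaped image. Such functions satisfy $\re(\zeta f'/f)>0$ \citep[Chapter 2]{duren}. Since $f/(\zeta f')=F+\lambda G$, this function has positive real part, and it equals $1$ at the origin. Harnack's inequality gives
\begin{equation}\label{eq:harnack}
\frac{1-|\zeta|}{1+|\zeta|}\le\re\big(F(\zeta)+\lambda G(\zeta)\big)\le\frac{1+|\zeta|}{1-|\zeta|}.
\end{equation}

Let $d_t=w_t-w^\star$ and $z_t=\sum_{j\ge0}\rho^j(F_jI+G_jA)d_{t-j}$. Since $F(\rho)=0$,
\[
\sum_{j\ge0}\rho^j\big(F_jw_{t-j}+G_jv(w_{t-j})\big)=z_t+G(\rho)v(w^\star).
\]
For $t\ge1$, the projection in \eqref{eq:faber} makes the inner product of the left side with $d_t$ nonpositive. Also $G(\rho)>0$ and $\ip{v(w^\star)}{d_t}\ge0$. Hence $\ip{d_t}{z_t}\le0$ for $t\ge1$. For $t\le0$, the upper bound in \eqref{eq:harnack} at $\zeta=\rho$ gives
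\[
\ip{d_t}{z_t}=G(\rho)\ip{d_0}{Ad_0}\le\frac{2\|d_0\|^2}{1-\rho}.
\]

Set $x_t=\sigma^{-t}d_t$ for $t\le T$ and $x_t=0$ for $t>T$. This sequence is in $\ell^2$. Apply \eqref{eq:parseval} to $Y(\zeta)=F(\rho\zeta/\sigma)I+G(\rho\zeta/\sigma)A$ and use the lower bound in \eqref{eq:harnack}:
\[
\frac{\sigma-\rho}{\sigma+\rho}\,\sigma^{-2T}\|d_T\|^2
\le\ip x{Yx}
=\sum_{t\le T}\sigma^{-2t}\ip{d_t}{z_t}
\le\frac{2\|d_0\|^2}{(1-\rho)(1-\sigma^2)} .
\]
This implies the stated bound. Computing $w_T$ uses only the feasible queries $w_0,\dots,w_{T-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collinear}}

\begin{proof}
Let $\xi=r$ in Case 1 and $\xi=ic$ in Case 3. For $\zeta=e^{i\vartheta}$, set
\[
B(\zeta)=sI-\xi\begin{pmatrix}\cos\vartheta&\sin\vartheta\\ \sin\vartheta&-\cos\vartheta\end{pmatrix}.
\]
This is a symbol of order $1$, with eigenvalues $s\pm\xi$ and corner entry $a=s-\frac\xi2(\zeta+\zeta^{-1})$.

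In Case 1, $\psi=a$, and its zero is $\rhull=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. In Case 3, $\psi(\zeta)=a(i\zeta)=s-\frac c2(\zeta^{-1}-\zeta)$, and its zero is $\rhull=c/(s+\sqrt{s^2+c^2})$. In both cases $B$ has a root of modulus $\rhull$. Theorem~\ref{thm:symbol} with $p=1$ gives the lower bound, and Theorem~\ref{thm:feasible} gives the matching rate.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strict}}

\begin{proof}
We build a $2\times2$ symbol of order $1$. One eigenvalue stays at $\mu$. The other travels around the cross with its left arm removed.

\textbf{The symbol.}
Put
\[
R=\sqrt{r^2+c^2},\qquad J(\zeta)=\zeta+\zeta^{-1}-2,\qquad u(\zeta)=c+\tfrac14(R+c)J(\zeta).
\]
The function $u$ maps the punctured disc conformally onto $\mathbb C\setminus[-R,c]$. Let $h=\sqrt{u^2-c^2}$, using the branch on $\mathbb C\setminus[-c,c]$ that is asymptotic to $u$ at infinity. This branch extends continuously to each side of the slit, so $\zeta h\in\cA$. On the circle $h^2\in[-c^2,r^2]$, and therefore $s-h\in\cS$.

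Let $\zeta_1\in(0,1)$ satisfy $u(\zeta_1)=R$, so that $h(\zeta_1)=r$. With $\beta=(\zeta-\zeta_1)/(1-\zeta_1\zeta)$, define
\[
B=\mu I+(r-h)E,\qquad
E=\frac14\begin{pmatrix}2-\beta-\beta^{-1}&\beta-\beta^{-1}\\ \beta^{-1}-\beta&2+\beta+\beta^{-1}\end{pmatrix}.
\]
On the circle $|\beta|=1$, so $E$ is Hermitian with trace $1$ and determinant $0$. Thus $B$ is normal with eigenvalues $\mu$ and $s-h$. The only pole of $E$ in the closed disc is a simple pole at $\zeta_1$, which the factor $r-h$ cancels. Hence $B$ is a symbol of order $1$.

\textbf{Its corner entry.}
Let $J_1=J(\zeta_1)=4(R-c)/(R+c)$. Direct computation gives
\[
\beta+\beta^{-1}-2
=\frac{(1+\zeta_1)^2(1-\zeta)^2}{(\zeta-\zeta_1)(1-\zeta_1\zeta)}
=\frac{(J_1+4)J}{J_1-J}
=\frac{2RJ}{R-u}.
\]
For $\zeta\in(0,1]$, it follows that
\begin{equation}\label{eq:corner}
a(\zeta)=\mu-\tfrac12RJ(\zeta)\,\Lambda(u(\zeta)),\qquad
\Lambda(u)=\frac{\sqrt{u^2-c^2}-r}{u-R},
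\end{equation}
where $\Lambda(R)=R/r$ by continuity. The function $\Lambda$ is a chord slope of the strictly concave function $\sqrt{u^2-c^2}$. So it is strictly decreasing on $[c,\infty)$.

\textbf{Comparison with MEG.}
Equation \eqref{eq:meg} gives $\frac R2(\rmeg+\rmeg^{-1})=\sqrt{s^2+c^2}$. Call this number $u_0$. Then $u_0=R+\frac12RJ(\rmeg)$, and
\begin{equation}\label{eq:megid}
\mu=(u_0-R)\Lambda(u_0)=\tfrac12RJ(\rmeg)\,\Lambda(u_0).
\end{equation}
Since $c<R$, we have $u(\rmeg)<u_0$. Comparing \eqref{eq:corner} with \eqref{eq:megid} yields $a(\rmeg)<0$. As $a(1)=\mu>0$, there is a root $\rho_\times\in(\rmeg,1)$. Theorem~\ref{thm:symbol} gives $\cE(T,T)\ge\rho_\times^T$.

For the limit, rescale so that $r$ and $c$ are fixed and $\mu\to0$. Both rates tend to $1$, so $u(\rho_\times)\to c$ and $u_0\to R$. Therefore
\[
\frac{J(\rho_\times)}{J(\rmeg)}=\frac{\Lambda(u_0)}{\Lambda(u(\rho_\times))}\longrightarrow\frac{R/r}{(R+c)/r}=\frac1{1+\sin\alpha}.
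\]
The claim follows from $J(\zeta)=(1-\zeta)^2/\zeta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:iff}}

\begin{proof}
Case 2 is Theorem~\ref{thm:strict}. The rate in Theorem~\ref{thm:collinear} equals \eqref{eq:meg} with $q_-$ replaced by $0$ in Case 1, and with $q_+$ replaced by $0$ in Case 3. The expression \eqref{eq:meg} is strictly decreasing in $q_-$ and strictly increasing in $q_+$. So the replacement increases it, strictly unless $q_-q_+=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

\begin{proof}[Proof of the lower bound]
\textbf{The symbol.}
Write $(1-\zeta)^{-\nu}=\sum_{k\ge0}g_k\zeta^k$. The coefficients are positive and decrease from $g_0=1$. Their partial sums satisfy
\begin{equation}\label{eq:partial}
\sum_{k=0}^lg_k=\prod_{j=1}^l\Big(1+\frac\nu j\Big)\ge\prod_{j=1}^l\Big(1+\frac1j\Big)^\nu=(l+1)^\nu .
\end{equation}
For an integer $N\ge1$, let
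\[
\Phi(\zeta)=\sum_{k=0}^{N-1}\Big(1-\frac kN\Big)g_k\zeta^k,\qquad
a(\zeta)=\mu-\frac r4\,\frac{(1-\zeta)^2}{\zeta}\,\Phi(\zeta).
\]
In the disc, $(1-\zeta)^{-\nu}$ takes values in the closed convex cone $\{|\arg z|\le\alpha\}$. The polynomial $\Phi$ is its convolution with the nonnegative Fej\'er kernel. So $\Phi$ takes values in the same cone, in the disc and by continuity on the circle. The coefficients of $\Phi$ decrease from $1$ to $0$, so $|(1-\zeta)\Phi|\le2$ on the circle.

On the circle we have $a-\mu=\frac r4|1-\zeta|^2\Phi$. This lies in the cone and has modulus at most $r$. Hence $a$ takes values in the triangle with vertices $\mu$ and $s\pm ic$. Its barycentric coordinates are affine functions of $a$ and $\bar a$, so they are nonnegative trigonometric polynomials of degree at most $N$. Lemma~\ref{lem:dilation} gives a symbol of order $2N$. Taking $\lambda_0=\mu$ in the proof of Theorem~\ref{thm:symbol}, the resulting games have spectrum in $\{\mu,L,s\pm ic\}$.

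\textbf{Its root.}
Since $a(1)=\mu$ and $a(\zeta)\to-\infty$ as $\zeta\downarrow0$, there is a root $\rho=1-\delta\in(0,1)$. As $\kappa\ge2$ implies $r\ge L/4$,
\[
\frac{\delta^2}{\rho}\,\Phi(\rho)=\frac{4\mu}r\le\frac{16}\kappa .
\]
From $\Phi(\rho)\ge1$ we get $\rho+\rho^{-1}\le10$. Thus $\log(1/\rho)\le\delta/\rho\le10\delta$.

Let $l=\lfloor\frac12\min(N,1/\delta)\rfloor$. For $k\le l$, both $1-k/N$ and $\rho^k$ are at least $1/2$. By \eqref{eq:partial}, $\Phi(\rho)\ge\frac18\min(N,1/\delta)^\nu$. Therefore $\delta^2\min(N,1/\delta)^\nu\le128/\kappa$, which implies
\[
\delta\le128\max\big\{\kappa^{-1/(2-\nu)},\ N^{-\nu/2}\kappa^{-1/2}\big\}.
\]

\textbf{The choice of $N$.}
Take $N=\lceil T/n\rceil$ if $n\ge1$, and $N=\lceil\kappa^{1/(2-\nu)}\rceil$ if $n=0$. In both cases $\delta\le128\Gamma$ and $Nn\le2T$. Theorem~\ref{thm:symbol} gives
\[
\cE(T,n)\ge\rho^{T+4Nn}\ge\rho^{9T}\ge\exp(-90\cdot128\,\Gamma T).\qedhere
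\]
\end{proof}

\begin{proof}[Proof of the upper bound]
This part uses Lemma~\ref{lem:surrogate} and Proposition~\ref{prop:inner}, which are proved in Appendix~\ref{app:method}. The two terms in $\Gamma$ are equal when $n/T=\kappa^{-1/(2-\nu)}$.

\textbf{Few infeasible queries.}
Suppose $n/T<\kappa^{-1/(2-\nu)}$, so that $\Gamma=\kappa^{-1/(2-\nu)}$. The hull is a rhombus with angles $2\alpha$ and $\pi-2\alpha$, and by symmetry its prevertices are $\pm1$ and $\pm i$. The Schwarz--Christoffel formula reads
\[
\psi'(\zeta)=k_0\,\zeta^{-2}(1-\zeta^2)^{1-\nu}(1+\zeta^2)^\nu .
\]
Here $k_0$ is the logarithmic capacity of the hull, so $k_0\le\max(r,c)\le CL$. If $\rhull\ge1/2$, then
\[
\mu=\int_{\rhull}^1\psi'(\zeta)\,d\zeta\le8k_0(1-\rhull)^{2-\nu}.
\]
Thus $1-\rhull\ge\Gamma/C$, and this also holds if $\rhull<1/2$. Theorem~\ref{thm:feasible} with $\sigma=(1+\rhull)/2$ gives the claim, since $\Gamma\ge1/\kappa$.

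\textbf{Many infeasible queries.}
Otherwise let $N=\lceil T/n\rceil$. Then $N\le2\kappa^{1/(2-\nu)}$, so $N\le2\sqrt{\kappa N^\nu}\le C/\Gamma$.

The point $w+x^\star$ in \eqref{eq:sub} is the projection of $w-\eta M^{-1}v(w)$ onto $\cW$ in the metric $M$. This map fixes $w^\star$. By \eqref{eq:geometry},
\[
\|w+x^\star-w^\star\|_M^2
\le\Big(1-\frac{2\eta}5+4\eta^2\sec^2\alpha\Big)\|w-w^\star\|_M^2
=\Big(1-\frac{\cos^2\alpha}{100}\Big)\|w-w^\star\|_M^2 .
\]
With $\gamma_0=\frac1{400}\cos^2\alpha$, the exact step thus contracts by the factor $1-2\gamma_0$. In particular $\|x^\star\|_M\le2\|w-w^\star\|_M$.

By Proposition~\ref{prop:inner}, we can fix $K$ with $N\le K\le C/\Gamma$ such that $\|\bar x-x^\star\|_M\le\frac12\gamma_0\|x^\star\|_M$. Then $w+\bar x\in\cW$ and
\[
\|w+\bar x-w^\star\|_M\le(1-\gamma_0)\|w-w^\star\|_M .
\]
Run $\lfloor T/(12K)\rfloor$ rounds. They use at most $T$ queries, of which at most $T/N\le n$ are infeasible. Returning to the Euclidean norm by \eqref{eq:geometry}, we obtain
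\[
\cE(T,n)\le\sqrt{10\kappa}\,(1-\gamma_0)^{T/(12K)-1}\le C\sqrt\kappa\,\exp(-\Gamma T/C).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:complexity}}

\begin{proof}
The lower bound follows from $\lfloor\theta T\rfloor/T\le\theta$. For the upper bound, $\varepsilon\le1/\kappa\le1/2$ lets us absorb the logarithm of the prefactor into $C\log(1/\varepsilon)$. If $\theta<\kappa^{-1/(2-\nu)}$, use the first term of $\Gamma$. Otherwise, every $T\ge\sqrt\kappa\,\theta^{-\nu/2}$ satisfies $\theta T\ge1$. Then $\lfloor\theta T\rfloor/T\ge\theta/2$, and we use the second term.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:method}}\label{app:method}

\subsection{Proof of Lemma~\ref{lem:surrogate}}

\begin{proof}
Let $z=(\lambda-s)/s$ and $x=\re z\in(-1,1)$. Then $\varphi(\lambda)/\re\lambda=(1+x^5)/(1+x)$. This ratio lies in $[\frac12,1]$ for $x\ge0$ and in $[1,5]$ for $x\le0$.

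For $\lambda\in\cS$, we have $z^2\in[-\tan^2\alpha,1]$. On that interval define
\[
k(t)=\begin{cases}1+t,&t\ge0,\\ 1/(1-t),&t\le0.\end{cases}
\]
Then
\[
\varphi(\lambda)=\lambda\big(1-z(1-z)k(z^2)\big)\qquad\text{on }\cS .
\]
Indeed, the right side equals $s\big(1+z-z(1-z^2)k(z^2)\big)$. This is $s(1+z^5)$ for real $z$, and $s$ for imaginary $z$.

The function $k$ has a Lipschitz derivative. By Jackson's theorem, there are real polynomials $k_j$ of degree at most $2^j$ with $|k-k_j|\le C4^{-j}$ on the interval. Let $\varphi_j=\lambda(1-z(1-z)k_j(z^2))$, and set $\pi_0=\varphi_0$ and $\pi_j=\varphi_j-\varphi_{j-1}$ for $j\ge1$. These polynomials have the stated degrees and sum to $\varphi$ on $\cS$. They satisfy
\[
|\pi_j(\lambda)|\le C4^{-j}|\lambda|\le C4^{-j}\varphi(\lambda).
\]
Diagonalizing $A$ gives the operator bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:inner}}

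We first record two inequalities for the filters.

\begin{lemma}\label{lem:filters}
Let $c_0=(1-\nu)/5$. For $|\zeta|=1$ and $\lambda\in\cS$, we have $|\omega|\le1$ and
\begin{align}
\re\big(\tau(1-\zeta)+Q\lambda\big)&\ge c_0\,\varphi(\lambda)|\omega|^2,\label{eq:damp}\\
\re\big(\zeta\omega(1+\omega)\big)&\le3|\omega|^2-\tfrac1{2N}.\label{eq:lag}
\end{align}
\end{lemma}

\begin{proof}
Let $e=|1-\zeta|^2$. Then
\[
\re(1-\zeta)=\frac e2,\qquad \re\frac1\omega=1+\frac{Ne}2,\qquad |\omega|^{-2}=1+N(N+1)e .
\]
So $\vartheta=|\arg\omega|$ is less than $\pi/2$, and $\cos\vartheta=|\omega|(1+Ne/2)$. The argument of $\omega^{1-\nu}\lambda$ is at most $(1-\nu)\vartheta+\nu\pi/2$ in absolute value. By concavity of the cosine on $[0,\pi/2]$,
\[
\re(\omega^{1-\nu}\lambda)\ge(1-\nu)|\lambda|\,|\omega|^{2-\nu}(1+Ne/2).
\]
Since $Q=\omega^{1-\nu}-(1-\zeta)^2\omega^{1-\nu}$, the left side of \eqref{eq:damp} is at least
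\[
(1-\nu)|\lambda|\,|\omega|^{2-\nu}
+e\Big[\frac\tau2+|\lambda|\,|\omega|^{1-\nu}\Big(\frac{(1-\nu)N|\omega|}2-1\Big)\Big].
\]
The bracket is nonnegative if $N|\omega|\ge2/(1-\nu)$. Otherwise $|\omega|^{1-\nu}\le\frac2{1-\nu}N^{\nu-1}$, so $|\lambda|\,|\omega|^{1-\nu}\le\tau/2$, and the bracket is again nonnegative. Now \eqref{eq:damp} follows from $|\omega|\le1$ and $\varphi\le5|\lambda|$.

For \eqref{eq:lag}, add $\re(\zeta\omega^2)\le|\omega|^2$ to the identity
\[
\re(\zeta\omega)=|\omega|^2\Big(1-\frac{(N+1)e}2\Big)=\Big(1+\frac1{2N}\Big)|\omega|^2-\frac1{2N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
\textbf{Query count.}
The evaluations at $w$ and at $w+x_t$ for $1\le t<K$ are feasible. The $j$th summand of $m_t$ is recomputed at most $K/(N3^j)$ times. This takes at most
\[
\frac KN\sum_{j\ge0}\frac{2^{j+1}+3}{3^j}\le\frac{11K}N
\]
further queries.

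\textbf{The basic inequality.}
For $1\le t\le K$, put $d_t=x_t-x^\star$ and $e_t=m_t-My_t$. Let both be zero for all other $t\in\mathbb Z$. For a sequence $z$, write $\|z\|_M^2=\sum_{t\in\mathbb Z}\|z_t\|_M^2$, and similarly for $M^{-1}$. Set
\[
D=\sum_td_t=K(\bar x-x^\star),\qquad \Delta=\|\omega d\|_M,\qquad \xi=\sqrt K\,\|x^\star\|_M,\qquad Y=\tau(1-\zeta)I+QA .
\]
Since $x^\star\in\cW-w$, the projection in \eqref{eq:inner} gives
\[
\big\langle d,\ Yx+\epsilon_0\,\omega m+\epsilon_0(\Sigma\omega^2\mathbf 1)g\big\rangle\le0 .
\]
Up to time $K$ we have $x=d+\mathbf 1x^\star$, and hence
\[
\omega m+(\Sigma\omega^2\mathbf 1)g=\Sigma\omega^2Md+\omega e+(\Sigma\omega^2\mathbf 1)(Mx^\star+g).
\]
The scalar sequence $\Sigma\omega^2\mathbf 1$ is nonnegative, and $\ip{d_t}{Mx^\star+g}\ge0$ by optimality in \eqref{eq:sub}. Therefore
\begin{equation}\label{eq:basic}
\ip d{Yx}+\epsilon_0\ip d{\Sigma\omega^2Md}+\epsilon_0\ip d{\omega e}\le0 .
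\end{equation}
We bound the three terms from below, with constants that do not depend on $\epsilon_0$.

\textbf{The summation term.}
Expanding $\|D\|_M^2$ gives $\ip d{\Sigma Md}=(\|D\|_M^2-\|d\|_M^2)/(2N)$. Since $1-\omega=N(1-\zeta)\omega$, we have $\Sigma\omega^2=\Sigma-\zeta\omega(1+\omega)$. By \eqref{eq:parseval} and \eqref{eq:lag}, the terms in $\|d\|_M^2$ cancel, leaving
\begin{equation}\label{eq:one}
\ip d{\Sigma\omega^2Md}\ge\frac{\|D\|_M^2}{2N}-3\Delta^2 .
\end{equation}

\textbf{The error from stale summands.}
For $1\le t\le K$,
\[
e_t=-\sum_{j\ge0}\pi_j(A)\,\frac1N\sum_{l=t_j}^{t-1}(\omega x)_l .
\]
The inner sum runs over a subset of $\{t-N3^j,\dots,t-1\}$. The sequence $\omega x$, cut off after time $K$, has $M$-norm at most $\Delta+\xi$. Lemma~\ref{lem:surrogate} and the triangle inequality in $\ell^2$ give
\[
\|e\|_{M^{-1}}\le C\sum_{j\ge0}(3/4)^j(\Delta+\xi)\le C_1(\Delta+\xi),
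\]
with $C_1$ depending only on $\alpha$. The adjoint $\omega^*$ of $\omega$ on $\ell^2(\mathbb Z)$ satisfies $\|\omega^*d\|_M=\Delta$, by Parseval's identity. Hence
\begin{equation}\label{eq:two}
\ip d{\omega e}\ge-C_1\Delta(\Delta+\xi).
\end{equation}

\textbf{The damping term.}
We compare $x$ with a sequence that approaches $x^\star$ gradually before time $1$. Let $\varrho=N/(N+1)$, so that $\omega=(1-\varrho)\sum_{j\ge0}\varrho^j\zeta^j$. Put $\chi_t=\min(1,\varrho^{1-t})$. Define $d'_t=x_t-\chi_tx^\star$ for $t\le K$, and $d'_t=0$ for $t>K$. The sequences $d'$ and $d$ agree for $t\ge1$, and $\sum_{t\le0}\chi_t^2\le N\le K$. Thus
\begin{equation}\label{eq:ramp}
\|\omega d'-\omega d\|_M\le\xi .
\end{equation}
Since $(Yx)_t=0$ for $t\le0$ and $Y$ is causal,
\[
\ip d{Yx}=\ip{d'}{Yx}=\ip{d'}{Yd'}+\ip{d'}{Y\chi x^\star}.
\]
By \eqref{eq:parseval}, \eqref{eq:damp} and \eqref{eq:ramp},
\[
\ip{d'}{Yd'}\ge c_0\|\omega d'\|_M^2\ge c_0(\Delta^2-2\Delta\xi).
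\]

For the other part, write $Q=1-(1-\zeta)\Xi$, where
\[
\Xi=\frac{1-\omega^{1-\nu}}{1-\zeta}+(1-\zeta)\omega^{1-\nu}.
\]
The coefficients of $\omega^{1-\nu}$ form a probability distribution with mean $(1-\nu)N$. The coefficients of the first summand are its tail probabilities. They lie in $[0,1]$ and sum to at most $N$. So the coefficients of $\Xi$ have $\ell^2$ norm at most $\sqrt N+2\le3\sqrt N$.

Let $\iota$ be the unit impulse at time $1$. Then $(1-\zeta)\chi=\omega^*\iota$, which is a probability distribution on $\{t\le1\}$. Consequently
\[
Y\chi x^\star=\tau(\omega^*\iota)\,x^\star+\chi\,Ax^\star-(\omega^*\Xi\iota)\,Ax^\star .
\]
The recursion gives $x_1=0$, so $d'_t=-\chi_tx^\star$ for all $t\le1$. Using \eqref{eq:geometry} and \eqref{eq:ramp}, we bound the three pieces:
\begin{align*}
\ip{d'}{\tau(\omega^*\iota)x^\star}&\ge-\tau\|x^\star\|^2,\\
\ip{d'}{\chi Ax^\star}&=\ip D{Ax^\star}-\sum_{t\le0}\chi_t^2\ip{x^\star}{Ax^\star}
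\ge-C\|D\|_M\|x^\star\|_M-C\xi^2,\\
\big|\ip{d'}{(\omega^*\Xi\iota)Ax^\star}\big|&\le\|\omega d'\|_M\cdot3\sqrt N\,\|Ax^\star\|_{M^{-1}}\le C\xi(\Delta+\xi).
\end{align*}
Altogether,
\begin{equation}\label{eq:three}
\ip d{Yx}\ge c_0\Delta^2-\tau\|x^\star\|^2-C\|D\|_M\|x^\star\|_M-C\xi(\Delta+\xi).
\end{equation}

\textbf{Combining the bounds.}
Choose $\epsilon_0=c_0/(6+2C_1)$. Substituting \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three} into \eqref{eq:basic} yields
\[
\frac{c_0}2\Delta^2+\frac{\epsilon_0}{2N}\|D\|_M^2
\le\tau\|x^\star\|^2+C\|D\|_M\|x^\star\|_M+C\xi(\Delta+\xi).
\]
Young's inequality absorbs the terms linear in $\Delta$ and $\|D\|_M$ into the left side. Since $N\|x^\star\|_M^2\le\xi^2$, we obtain
\[
\|D\|_M^2\le CN\big(\tau\|x^\star\|^2+K\|x^\star\|_M^2\big).
\]
Finally, $\|x^\star\|^2\le2\|x^\star\|_M^2/\mu$ and $N\tau/\mu\le C\kappa N^\nu$. Dividing by $K^2$ proves the proposition.
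\end{proof}

\end{document}
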